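# A Small Complete Class of Time-Invariant Robust Estimator Designs Built from the Kalman Poles

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kalman filter (KF) is optimal for all mean-square criteria at once, which allows receding-horizon policy gradient (RHPG) to learn it through convex subproblems. Worst-case criteria have no common optimum, and mixed $\mathcal H_2/\mathcal H_\infty$ designs can have infinite order. We show that the KF nevertheless determines a small convex class of filters that is nearly optimal for all these criteria.

Consider an observable linear time-invariant (LTI) plant with $n$ states, $m$ outputs and positive definite noise weights, whose KF has spectral radius $1-\delta$. From the KF poles we build a filter bank with $O(mn\epsilon^{-1}\log^2(2n/\delta))$ states. For every strictly causal LTI filter with bounded error gain, of any order, some static readout of the bank has no larger error covariance. The same readout has at most $1+\epsilon$ times the $\mathcal H_\infty$ error gain for every estimated output simultaneously. Multi-objective $\mathcal H_2/\mathcal H_\infty$ filtering thus reduces to one semidefinite program, with the gain constraints relaxed by $1+\epsilon$. An analogous result holds for output-feedback control with both norms on the same channel.

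We also prove that one LTI state estimate is within a factor $O(\log n)$ of the $\mathcal H_\infty$ optimum for every estimated output, and that this order is sharp among LTI estimators. For stable plants, the bank can be built from an approximate KF, such as the output of RHPG. Zeroth-order policy search with an exact cost oracle then converges globally.

## 1 Introduction

Policy search over dynamic filters is nonconvex because the filter's poles are among the decision variables. Zhang, Mowlavi, Benosman and Başar [1] avoid this difficulty for the KF by solving a sequence of static estimation problems forward in time. Their method works because the KF minimizes the error covariance as a matrix, so a single estimate serves every later use. They name $\mathcal H_\infty$-robust filtering as a next problem, and point to the need for robustness guarantees when a design learned in simulation is deployed.

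Robust designs lack this structure. The $\mathcal H_\infty$ filter and its poles depend on the output to be estimated and on the attenuation level [2]. Asking for both nominal and worst-case performance makes matters worse. The exact mixed $\mathcal H_2/\mathcal H_\infty$ problem can have no finite-order solution [3], and distributionally robust filters are also non-rational in general [4].

Two remedies are common. One optimizes an upper bound on the mean-square cost [5], as does the policy optimization method of [6]. The other expands the Youla parameter in a fixed basis [7–9]. Such expansions converge, but the a priori bounds we know depend on how well the basis matches the dynamics being approximated. Finite impulse responses need a length proportional to the time constant of those dynamics [10], and bounds for simple-pole expansions depend on how finely the poles cover the disk [11]. Direct $\mathcal H_\infty$ policy search has been studied on the original nonconvex landscape [12, 13].

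We ask whether the KF already contains the dynamics that robust designs need. Our answer has three parts.

1. **A complete class.** We add to each KF pole a short chain of faster poles and repeat the resulting all-pass filter. Static readouts of this bank match every LTI filter, without loss in error covariance and up to $1+\epsilon$ in all $\mathcal H_\infty$ gains (Theorem 1). The bank's size is nearly linear in $n$ and polylogarithmic in $1/\delta$. It does not depend on the filter being matched. To our knowledge, no a priori order bound of this kind was available for the exact mixed problem. Theorem 3 gives the counterpart for control.
2. **One estimate for all targets.** A single LTI state estimate is within $O(\log n)$ of the $\mathcal H_\infty$ optimum for all targets, and no LTI estimate achieves a better order on all plants (Theorem 2). For the KF itself, the usual bound by Hankel singular values [14] gives only $O(n)$.
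3. **Convex policy search.** For stable plants, an approximation of the KF state matrix is the only model information needed to build the bank (Theorem 4). Robust design then becomes a static convex problem.

Several of our tools are classical. The reduction to approximating an anticausal function by a causal one is standard [2, 15]. Repeated all-pass bases come from [16], geometric clustering of poles from [17], and summation kernels built from Blaschke products from [18]. Logarithmic losses for finite-rank operators on $H^\infty$ appear in [19]. The new steps are two kernel estimates, Lemmas A.3 and B.1, and their consequences for design.

Section 2 formulates the problems. Section 3 constructs the bank and states the main results, and Section 4 treats policy search. Section 5 concludes, and the appendices contain the proofs.

### 1.1 Notations

The variable $z$ is the unit delay, so causal stable systems are analytic in the unit disk. Integrals over the unit circle use normalized arc length. We write $\|F\|_\infty=\operatorname{ess\,sup}_{|z|=1}\|F(z)\|$ and $\|F\|_2^2=\int\operatorname{Tr}FF^*$. The space $zH^\infty$ consists of the strictly causal systems with finite gain. All filters have real coefficients. The symbol $\preceq$ is the semidefinite order, $\rho(\cdot)$ is the spectral radius, and $\log$ is the natural logarithm.

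## 2 Preliminaries

### 2.1 Infinite-Horizon Kalman Filtering

Consider the plant
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, $(C,A)$ observable, and zero initial conditions. The matrix $A$ may be unstable. Fix $W,V\succ0$ and let $d=(W^{-1/2}w,V^{-1/2}v)$ be the normalized disturbance.

Let $\Sigma\succ0$ be the stabilizing solution of the filter Riccati equation, and put
$$S=V+C\Sigma C^\top,\quad L=A\Sigma C^\top S^{-1},\quad A_L=A-LC,\quad \delta=1-\rho(A_L)>0 .$$
The KF and its normalized innovations are
$$\bar x_{t+1}=A_L\bar x_t+Ly_t,\qquad \nu_t=S^{-1/2}(y_t-C\bar x_t).$$
The maps $y\mapsto\bar x$ and $y\mapsto\nu$ are $K_0=z(I-zA_L)^{-1}L$ and $N=S^{-1/2}(I-CK_0)$. The maps $d\mapsto x-\bar x$ and $d\mapsto\nu$ are
$$E=z(I-zA_L)^{-1}\begin{bmatrix}W^{1/2}&-LV^{1/2}\end{bmatrix},\qquad U=S^{-1/2}\big(CE+\begin{bmatrix}0&V^{1/2}\end{bmatrix}\big).$$

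### 2.2 Robust and Multi-Objective Filtering

A *filter* is a strictly causal convolution $\hat x=Ky$, of finite or infinite order. It is *admissible* if its error map $E_K:d\mapsto x-\hat x$ has finite gain. For a *target* matrix $G$ with $n$ columns, define
$$\Phi_K=E_KE_K^*,\qquad \Sigma_K=\int\Phi_K,\qquad \gamma(G,K)=\|GE_K\|_\infty .$$
These are the error spectrum, the error covariance under white $d$, and the worst-case gain in estimating $Gx$.

Since $N(0)$ is invertible, every filter can be written uniquely as
$$K=K_0+YN,\qquad E_K=E-YU,\qquad Y(0)=0.\tag{2}$$
The constant matrix $Z=\begin{bmatrix}W^{-1/2}L\\ V^{-1/2}\end{bmatrix}S^{1/2}$ satisfies $EZ=0$ and $UZ=I$. Thus $Y=-E_KZ$, and $K$ is admissible exactly when $Y\in zH^\infty$.

Let $\gamma^*(G)=\inf_K\gamma(G,K)$. This is the usual $\mathcal H_\infty$ optimum over strictly causal LTI estimators of $Gx$. Indeed, any such estimator with finite gain has error $GE-Y_GU$ with $Y_G\in zH^\infty$. Taking $Y=G^\dagger Y_G$ projects that error onto the range of $G$.

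Given targets $G_i$ and levels $\gamma_i$, the exact multi-objective problem is
$$J^*=\inf\{\operatorname{Tr}\Sigma_K:\ K\text{ admissible},\ \gamma(G_i,K)\le\gamma_i\text{ for all }i\}.\tag{3}$$

## 3 A Filter Bank Built from the Kalman Poles

### 3.1 Algorithm Design

For $a$ in the open unit disk, define its *chain* to be the points
$$(1-\delta_j)\,a/|a|,\qquad \delta_j=\min\{1,\,2^j(1-|a|)\},\qquad j=0,1,\dots,$$
up to the first index with $\delta_j=1$. The chain starts at $a$ and ends at the origin. The chain of $0$ is $\{0\}$.

**Algorithm 1** (bank construction). The inputs are a conjugation-symmetric list of points and an integer $k\ge1$.

1. Collect the chains of all listed points, with multiplicity, as $c_1,\dots,c_D$.
2. Form the scalar all-pass filter $b(z)=\prod_i(z-c_i)/(1-\bar c_iz)$.
3. Pass each of the $m$ input channels through a cascade of $k$ real lossless realizations of $b$.
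4. Return the map $\Xi_k$ from the inputs to the $mkD$ internal states.

Write $\mathcal M_b=H^2\ominus bH^2$. It consists of the functions $p(z)/\prod_i(1-\bar c_iz)$ with $\deg p<D$. For each channel, the state transfer functions form an orthonormal basis of $z\mathcal M_{b^k}$ [16].

We apply Algorithm 1 to the eigenvalues of $A_L$, so that $D\le n(1+\lceil\log_2(1/\delta)\rceil)$. Our policy class is
$$\hat x_t=\bar x_t+\Theta\xi_t,\qquad \xi=\Xi_k\nu,\qquad \Theta\in\mathbb R^{n\times mkD}.\tag{4}$$
Every $\Theta$ gives an admissible filter, which we also denote by $\Theta$. The innovations are white, and past innovations are orthogonal to $x_t-\bar x_t$. Therefore
$$\Sigma_\Theta=\Sigma+\Theta\Theta^\top.\tag{5}$$

### 3.2 Completeness of the Bank

**Theorem 1.** *Under the assumptions of Section 2.1, let $k\ge1$ and*
$$\eta_k=\frac{310}{k}\log\frac{15n}{\delta}.$$
*For every admissible filter $K$ there is one readout $\Theta$ in (4) with all of the following properties.*

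*(a) $\Sigma_\Theta\preceq\Sigma_K$.*

*(b) $\gamma(G,\Theta)\le(1+\eta_k)\,\gamma(G,K)$ for every target $G$.*

*(c) For every lower semicontinuous, convex, nondecreasing function $\Gamma$ from the positive semidefinite matrices to $[0,\infty]$ with $\Gamma(0)=0$,*
$$\int\Gamma\big((1+\eta_k)^{-2}\Phi_\Theta\big)\le\int\Gamma(\Phi_K).$$

The proof is in Appendix A. For $\epsilon\in(0,1]$, we obtain $\eta_k\le\epsilon$ with $O(mn\epsilon^{-1}\log^2(2n/\delta))$ bank states. Part (c) covers, for example, all integrated Schatten norms of order at least two and the entropy criterion of risk-sensitive filtering.

The theorem does not approximate $K$ in $H^\infty$ norm. No finite-dimensional class could do that for all $K$. Instead, the proof averages the error of $K$ over frequency while preserving the part of the error that no causal filter can alter.

**Corollary 1.** *If (3) is feasible, then so is*
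$$\min_\Theta\ \|\Theta\|_F^2\quad\text{s.t.}\quad\gamma(G_i,\Theta)\le(1+\eta_k)\gamma_i\ \text{ for all }i.\tag{6}$$
*Its solution satisfies $\operatorname{Tr}\Sigma_\Theta\le J^*$. Problem (6) is a semidefinite program of size polynomial in $n$, $mkD$, and the number and sizes of the targets.*

The first two claims follow from Theorem 1 and (5). For the last, the error is $[\,I\ \ {-\Theta}\,]$ applied to the state $(x-\bar x,\xi)$. The dynamics of this state do not involve $\Theta$, and its controllability Gramian is $\operatorname{diag}(\Sigma,I)\succ0$. The bounded real lemma [20] therefore turns each constraint into a linear matrix inequality.

### 3.3 One Estimate for All Targets

Theorem 1 fixes the dynamics and lets the readout depend on the objective. If the readout must also be fixed, the loss is logarithmic in the order of the plant.

**Theorem 2.** *(a) Under the assumptions of Section 2.1, there is an admissible filter $K^{\rm u}$ such that*
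$$\gamma(G,K^{\rm u})\le\big(1+\pi^2\lceil\log_2(n+1)\rceil\big)\,\gamma^*(G)\qquad\text{for every }G.$$

*(b) For every $n$ there is a stable single-output plant of order $n$ satisfying those assumptions, on which every admissible filter $K$ has a nonzero two-row target $G$ with*
$$\gamma(G,K)\ge\tfrac15(\log n)\,\gamma^*(G).$$

The proof is in Appendix B. The factor in (a) is independent of $\delta$ and of all condition numbers. The filter $K^{\rm u}$ is the best linear mean-square filter for a disturbance with a scalar spectrum that depends only on the KF poles. Theorem 1 converts it into a finite-order filter of the form (4) at an additional factor $1+\eta_k$.

### 3.4 Output-Feedback Control

Add an input $Bu_t$ to the state equations of the plant and the KF, with $(A,B)$ stabilizable. Take the performance output $(Q^{1/2}x,R_u^{1/2}u)$, where $Q,R_u\succ0$. Let $X\succ0$ be the stabilizing solution of the control Riccati equation, and put
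$$H=R_u+B^\top XB,\qquad K_c=H^{-1}B^\top XA,\qquad A_c=A-BK_c .$$
The controllers
$$u=-K_c\bar x+H^{-1/2}Y\nu,\qquad Y\in zH^\infty,\tag{7}$$
include all finite-order, strictly causal, internally stabilizing LTI controllers [20]. Let $T_Y$ be the closed-loop map from $d$ to the performance output.

**Theorem 3.** *Apply Algorithm 1 to the $2n$ eigenvalues of $A_L$ and $A_c$, and let $\delta_c=1-\max\{\rho(A_L),\rho(A_c)\}$. For every $Y\in zH^\infty$ there is a matrix $\Theta$ with*
$$\|T_{\Theta\Xi_k}\|_2\le\|T_Y\|_2,\qquad \|T_{\Theta\Xi_k}\|_\infty\le\Big(1+\frac{310}{k}\log\frac{30n}{\delta_c}\Big)\|T_Y\|_\infty .$$

The proof is in Appendix C. The closed loop is affine in $\Theta$. Exact mixed $\mathcal H_2/\mathcal H_\infty$ control on this channel therefore reduces to a convex program, with the same kind of relaxation as in (6).

## 4 Optimization Landscape, Convergence, and Oracle Complexity

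Suppose that the model is unknown and that a first stage returns an estimate $\tilde A$ of $A_L$. This is one of the two matrices that RHPG is designed to learn [1]. We use only its accuracy. Build $\tilde\Xi_{k+1}$ from the eigenvalues of $\tilde A$ and drive it directly by the measurements:
$$\hat x=\Theta\,\tilde\Xi_{k+1}\,y.\tag{8}$$

**Theorem 4.** *Assume in addition that $\rho(A)<1$. There are constants $\tau_0,c>0$, depending only on $(A,C,W,V)$, such that the following holds whenever $\|\tilde A-A_L\|\le\tau\le\tau_0$.*

*Every $\Theta$ in (8) is admissible, and $(\operatorname{Tr}\Sigma_\Theta)^{1/2}$ and $\gamma(G,\Theta)$ are convex in $\Theta$. For every admissible $K$ there is a $\Theta$ such that, for all $G$,*
$$\Sigma_\Theta\preceq(1+c\tau)^2\,\Sigma_K,\qquad \gamma(G,\Theta)\le(1+c\tau)\Big(1+\frac{310}{k}\log\frac{30n}{\delta}\Big)\gamma(G,K).$$

The estimate is needed in matrix norm only, so sensitivity of the eigenvalues plays no role. Now fix weights $\alpha_i\ge0$ and finitely many targets, and consider
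$$\mathcal L(K)=\alpha_0(\operatorname{Tr}\Sigma_K)^{1/2}+\sum_i\alpha_i\gamma(G_i,K).$$

**Proposition 1.** *In the setting of Theorem 4, suppose that an oracle returns exact values of $\mathcal L$. Fix an admissible $K$ and a radius $r\ge2(\operatorname{Tr}\Sigma_K/\lambda_{\min}(V))^{1/2}$. For $\epsilon\in(0,1]$, take $\tau$ to be a sufficiently small multiple of $\epsilon$, and $k$ a sufficiently large multiple of $1/\epsilon$.*

*Then projected two-point policy search on $\{\|\Theta\|_F\le r\}$, started at zero, returns $\bar\Theta$ with $\mathbb E\mathcal L(\bar\Theta)\le\mathcal L(K)+\epsilon$ after $O(\epsilon^{-4})$ oracle calls. The constants and stepsize depend on the plant, the objective and $r$.*

Both results are proved in Appendix D. The search involves no bisection over the attenuation level and no stability constraint.

## 5 Conclusion

The KF poles determine a convex class of modest size that nearly contains every LTI estimator design, for nominal and worst-case criteria together. Robust estimation can therefore be split into learning the KF and solving a static convex problem. A single LTI estimate can serve all worst-case targets at a loss of order $\log n$, and this order cannot be improved.

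We have not optimized the constant in Theorem 1, and we do not know whether its dependence on $\log(1/\delta)$ is necessary. Our policy search result is limited to stable plants and exact cost evaluations.

## Appendix A: Proof of Theorem 1

We use the following standard facts about a nonconstant finite Blaschke product $b$ [21]. The spaces $b^j\mathcal M_b$, $j\in\mathbb Z$, form an orthogonal decomposition of $L^2$. Those with $j\ge0$ span $H^2$, and those with $0\le j<k$ span $\mathcal M_{b^k}$. The orthogonal projection onto $b^j\mathcal M_b$ has kernel $(b(z)\overline{b(\zeta)})^j\kappa_b(z,\zeta)$, where
$$\kappa_b(z,\zeta)=\frac{1-b(z)\overline{b(\zeta)}}{1-z\bar\zeta}.$$
If $b(e^{i\theta})=e^{i\psi(\theta)}$, then
$$\psi'(\theta)=\kappa_b(e^{i\theta},e^{i\theta})=\sum_cP_c(\theta),\qquad P_c(\theta)=\frac{1-|c|^2}{|e^{i\theta}-c|^2},$$
where the sum is over the zeros of $b$.

### A.1 Reduction to an anticausal function

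**Lemma A.1.** *Let $\Omega=\begin{bmatrix}\mathsf a&\mathsf b\\\mathsf c&\mathsf d\end{bmatrix}$ be real orthogonal with $\rho(\mathsf a)<1$, and let $\mathcal U=\mathsf d+z\mathsf c(I-z\mathsf a)^{-1}\mathsf b$. On the unit circle, $\mathcal U$ is unitary, and*
$$z(I-z\mathsf a)^{-1}\mathsf b\,\mathcal U^*=(I-z^{-1}\mathsf a^\top)^{-1}\mathsf c^\top,\qquad \mathcal U^*z\mathsf c(I-z\mathsf a)^{-1}=\mathsf b^\top(I-z^{-1}\mathsf a^\top)^{-1}.$$

*Proof.* Put $F=z(I-z\mathsf a)^{-1}\mathsf b$. Then $\Omega\begin{bmatrix}F\\I\end{bmatrix}=\begin{bmatrix}z^{-1}F\\\mathcal U\end{bmatrix}$. Comparing Gram matrices gives $\mathcal U^*\mathcal U=I$. Multiplying by $\Omega^\top$ gives $F=z^{-1}\mathsf a^\top F+\mathsf c^\top\mathcal U$, which is the first identity. For the second, apply the first to $\Omega^\top$ and transpose. ∎

The Riccati equation gives $A_L\Sigma A_L^\top+W+LVL^\top=\Sigma$ and $A_L\Sigma C^\top=LV$. Hence
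$$\begin{bmatrix}\Sigma^{-1/2}A_L\Sigma^{1/2}&\Sigma^{-1/2}W^{1/2}&-\Sigma^{-1/2}LV^{1/2}\\ S^{-1/2}C\Sigma^{1/2}&0&S^{-1/2}V^{1/2}\end{bmatrix}$$
has orthonormal rows. Complete it to an orthogonal matrix. Lemma A.1 gives a unitary $\mathcal U$ whose first $m$ rows are $U$, and a constant matrix $C_1$, such that (2) becomes
$$E_K\,\mathcal U^*=R-\begin{bmatrix}Y&0\end{bmatrix},\qquad R=\Sigma(I-z^{-1}A_L^\top)^{-1}C_1.\tag{A.1}$$
Each entry of $R$ has the form $zp(z)/\det(zI-A_L)$ with $\deg p<n$.

### A.2 Regularity of the phase

In the next two lemmas, $b$ is produced by Algorithm 1 from $q$ points $a_1,\dots,a_q$ of modulus at most $1-\delta$.

**Lemma A.2.** *We have $1\le\psi'\le5q/\delta$ and $|\psi''|\le9(\psi')^2$.*

*Proof.* Each chain contains the origin, and $P_0=1$. Since $P_c\le2/(1-|c|)$, summing a geometric series shows that each chain contributes at most $4/\delta+1$ to $\psi'$.

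For the last bound, fix $\theta$ and a zero $c$, and put $t=|e^{i\theta}-c|\in[1-|c|,2]$. Differentiation gives $|P_c'|\le2P_c/t$. Let $c'$ be the last point in the chain of $c$ whose depth $\delta'=1-|c'|$ is at most $t$. Then $t/2\le\delta'\le t$ and $|c-c'|\le\delta'$. Consequently
$$\psi'\ge P_{c'}\ge\frac{\delta'}{(t+\delta')^2}\ge\frac{2}{9t}.$$
Thus $|P_c'|\le9P_c\psi'$, and summing over $c$ finishes the proof. ∎

### A.3 The averaging operator

**Lemma A.3.** *Let $R$ have real coefficients and entries of the form $zp(z)/\prod_{i=1}^q(z-a_i)$ with $\deg p<q$. Put $\eta=310k^{-1}\log(15q/\delta)$.*

*There are an entrywise linear map $Y\mapsto Y^\natural$ from $zH^\infty$ into $z\mathcal M_{b^k}$, preserving real coefficients, and a symmetric kernel $M\ge0$ with $\int M(z,\zeta)\,d\zeta\le1$, such that $F=R-Y$ and $F^\natural=R-Y^\natural$ satisfy*
$$\int F^\natural F^{\natural*}\preceq\int FF^*,\qquad F^\natural(z)F^\natural(z)^*\preceq(1+\eta)^2\int M(z,\zeta)F(\zeta)F(\zeta)^*\,d\zeta.\tag{A.2}$$

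*Proof.* **Step 1: construction.** Let
$$\varphi(u)=\sum_{|j|\le k}m_je^{iju}\ \propto\ \Big|\sum_{j=0}^k\sin\Big(\frac{(j+1)\pi}{k+2}\Big)e^{iju}\Big|^2,\qquad m_0=1,$$
be the Fejér–Korovkin kernel. It is even and nonnegative, with $|m_j|\le1$ and $m_1=\cos(\pi/(k+2))$. Using $|u|\le\pi|\sin(u/2)|$ on $[-\pi,\pi]$ and Cauchy–Schwarz,
$$\mu:=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(u)|u|\,du\le\pi\sqrt{\frac{1-m_1}{2}}\le\frac5k.$$

Let $\mathcal V$ multiply the component in $b^j\mathcal M_b$ by $m_j$, with $m_j=0$ for $|j|>k$. It is a contraction on $L^2$ and preserves real coefficients. Its kernel is
$$\Lambda(z,\zeta)=\varphi\big(\arg b(z)-\arg b(\zeta)\big)\,\kappa_b(z,\zeta).$$

Put $h=bF/z$. The entries of $bR/z$ lie in $\mathcal M_b$, so $\mathcal V$ fixes them. The entries of $bY/z$ lie in $bH^2$, so $\mathcal V$ maps them into $b\mathcal M_{b^k}$. Hence $\mathcal Vh=bF^\natural/z$, where $Y^\natural$ is defined by $bY^\natural/z=\mathcal V(bY/z)$.

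Applying the $L^2$ contraction to each constant linear combination of the rows of $h$ gives the first inequality in (A.2).

**Step 2: the kernel has mass close to one.** We claim that
$$\int|\Lambda(z,\zeta)|\,d\zeta\le1+\eta\qquad\text{for all }|z|=1.\tag{A.3}$$
Write $z=e^{i\theta}$, $\zeta=e^{i(\theta+s)}$ and $u=\psi(\theta+s)-\psi(\theta)$. Regard $s$ as a function of $u\in\mathbb R$, and put $\ell=ds/du$ and $g=\ell/|s|$. The integral in (A.3) equals
$$\frac1{2\pi}\int_{\{u:\,|s(u)|\le\pi\}}\varphi(u)\,\frac{|\sin(u/2)|}{|\sin(s/2)|}\,\ell(u)\,du.\tag{A.4}$$
By Lemma A.2, $0<\ell\le1$ and $|(\log\ell)'|\le9$. It follows that $|s(u)|\ge\ell(u)(1-e^{-9|u|})/9$. Since $x/(1-e^{-x})\le1+x$ for $x>0$, we obtain
$$g(u)\le\frac1{|u|}+9.\tag{A.5}$$

First consider $|u|\le\pi$, where also $|s|\le\pi$. On this range,
$$\frac1{2|\sin(s/2)|}\le\frac1{|s|}+\frac15.$$
The integrand in (A.4) is therefore at most $\varphi(u)|u|(g+1/5)\le\varphi(u)(1+9.2|u|)$. This range contributes at most $1+9.2\mu$.

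Cover the remaining range by those intervals $I_j=[(2j-1)\pi,(2j+1)\pi]$, $j\ne0$, that meet it. On each of them, (A.5) gives $|(\log g)'|\le9+g\le18+1/\pi$. Hence
$$\sup_{I_j}g\le\frac1{2\pi}\int_{I_j}g+\int_{I_j}|g'|\le18.5\int_{I_j}g .$$
By periodicity, $\int_{I_j}\varphi(u)|\sin(u/2)|\,du\le\pi\mu$. Also $1/|\sin(s/2)|\le\pi/|s|$ when $|s|\le\pi$. The remaining range thus contributes at most
$$\frac{\pi\mu}{2}\cdot18.5\sum_j\int_{I_j}g .$$
On each side of zero, $g$ is the absolute value of the derivative of $\log|s|$. Over the selected intervals, $|s|$ lies between $\pi/\|\psi'\|_\infty$ and $3\pi$. The last sum is therefore at most $2\log(3\|\psi'\|_\infty)\le2\log(15q/\delta)$.

Adding the two contributions bounds (A.4) by
$$1+\frac5k\Big(9.2+58.2\log\frac{15q}{\delta}\Big)\le1+\eta ,$$
which proves (A.3).

**Step 3: comparison of spectra.** Set $M=|\Lambda|/(1+\eta)$, which is symmetric. For a constant row vector $v$, Cauchy–Schwarz and (A.3) give
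$$\|v(\mathcal Vh)(z)\|^2\le(1+\eta)\int|\Lambda(z,\zeta)|\,\|vh(\zeta)\|^2\,d\zeta .$$
Since $|b/z|=1$ on the circle, this is the second inequality in (A.2). ∎

### A.4 Completion of the proof

Apply Lemma A.3 to (A.1) with $q=n$. The map acts entrywise, so the zero block remains zero. The entries of $Y^\natural$ lie in $z\mathcal M_{b^k}$, so $Y^\natural=\Theta\Xi_k$ for a real $\Theta$. Since $\mathcal U$ is unitary, (A.2) gives part (a) and
$$\Phi_\Theta(z)\preceq(1+\eta_k)^2\int M(z,\zeta)\Phi_K(\zeta)\,d\zeta .$$
Multiplying by $G$ and $G^\top$ gives part (b).

For part (c), place the missing mass $1-\int M(z,\zeta)\,d\zeta$ at the zero matrix. Monotonicity and Jensen's inequality give
$$\Gamma\big((1+\eta_k)^{-2}\Phi_\Theta(z)\big)\le\int M(z,\zeta)\,\Gamma(\Phi_K(\zeta))\,d\zeta .$$
Integrate in $z$ and use the symmetry of $M$. ∎

## Appendix B: Proof of Theorem 2

**Lemma B.1.** *If $b$ is any Blaschke product of degree $D\ge2$, the integral operator with kernel $|\kappa_b|$ has norm at most $\pi^2\lceil\log_2D\rceil$ on $L^2$.*

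*Proof.* First let $I$ and $I'$ be disjoint arcs. For $z\in I$ and $\zeta\in I'$, the two arcs joining $z$ to $\zeta$ have lengths $s+t$ and $s'+t'$. Here $s,s'$ are the distances from $z$ to the endpoints of $I$, measured inside $I$. Likewise, $t,t'$ are the distances from $\zeta$ to those endpoints, measured outside $I$. Then
$$\frac1{|z-\zeta|}\le\frac\pi2\Big(\frac1{s+t}+\frac1{s'+t'}\Big).$$
Hilbert's inequality states that the kernel $1/(s+t)$ has norm $\pi$ on $L^2(0,\infty)$. With normalized arc length, the kernel $1/|z-\zeta|$ on $I\times I'$ therefore has norm at most $\pi/2$.

Next, partition the circle into $D$ arcs. Split them recursively into two groups of consecutive arcs, using $\lceil\log_2D\rceil$ levels. The pairs first separated at a given level define a block-diagonal operator of norm at most $\pi/2$. Hence the kernel
$$\frac{\mathbf 1\{z,\zeta\text{ lie in different arcs}\}}{|z-\zeta|}$$
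has norm at most $(\pi/2)\lceil\log_2D\rceil$.

Finally, draw $\beta$ uniformly from the circle and cut at the $D$ points where $b=\beta$. Let $u_1\le u_2$ be the increments of $\psi$ along the two arcs joining $z$ and $\zeta$. Since $u_1+u_2=2\pi D$, we have $u_2\ge2\pi$. The probability that the cuts separate $z$ and $\zeta$ is therefore $\min\{1,u_1/(2\pi)\}$.

Because $|b(z)-b(\zeta)|\le\min\{2,u_1\}$, the kernel $|\kappa_b|=|b(z)-b(\zeta)|/|z-\zeta|$ is at most $2\pi$ times the expectation of the preceding kernel. This proves the lemma. ∎

**Proof of (a).** Let $b$ now have as its zeros the eigenvalues of $A_L$ and one additional zero at the origin. Let $\mathcal T$ be the operator of Lemma B.1, and put
$$\lambda_0=\pi^2\lceil\log_2(n+1)\rceil,\qquad \lambda=\sqrt{\lambda_0^2+2\lambda_0}>\lambda_0 .$$
The series $f=\sum_{j\ge0}\lambda^{-j}\mathcal T^j1$ converges in $L^2$ and satisfies $f=1+\mathcal Tf/\lambda$. Since $|\kappa_b|$ is continuous, so is $f$. Moreover, $f\ge1$, $f(\bar z)=f(z)$, and $\mathcal Tf\le\lambda f$.

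Let $\omega$ be the outer function with $|\omega|=f$ and $\omega(0)>0$. It has real coefficients, and $\omega,\omega^{-1}\in H^\infty$.

Split $R=[\,R_1\ \ R_2\,]$ as in (A.1). For any admissible $K$, put
$$h=b(R_1-Y)/z\in H^\infty,\qquad h^{\rm u}=\omega^{-1}\Pi(\omega h),$$
where $\Pi$ projects entrywise onto $\mathcal M_b$. Since $\Pi$ annihilates $bH^2$, the function $h^{\rm u}$ does not depend on $K$. It is bounded, and $h-h^{\rm u}\in bH^2$. Therefore $h^{\rm u}=b(R_1-Y^{\rm u})/z$ for some $Y^{\rm u}\in zH^\infty$. Let $K^{\rm u}$ be the corresponding filter. By construction, it minimizes $\|\omega E_K\|_2$.

For every $G$ and every admissible $K$,
$$\|Gh^{\rm u}(z)\|\le\frac1{f(z)}\int|\kappa_b(z,\zeta)|\,f(\zeta)\,\|Gh(\zeta)\|\,d\zeta\le\lambda\,\gamma(G,K).$$
Also $\|GR_2\|_\infty\le\gamma(G,K)$ by (A.1). Hence
$$\gamma(G,K^{\rm u})\le\sqrt{1+\lambda^2}\,\gamma(G,K)=(1+\lambda_0)\gamma(G,K).$$
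Take the infimum over $K$.

**Proof of (b).** Index the state by $j=0,\dots,n-1$. Let $A$ shift cell $j+1$ into cell $j$, and let $C$ read cell $0$. Take $W=\operatorname{diag}(\sigma^2,\dots,\sigma^2,1)$ and $V=\sigma^2$, with $\sigma>0$ small. This plant is stable and observable. When only the last process disturbance is active, $y$ is that disturbance delayed by $n$ steps, and $x^{(j)}_t=y_{t+j}$.

For $|j|<n$ and $|\alpha|=1$, set
$$g_j=\frac{1-|j|/n}{\pi(j+1/2)},\qquad g_\alpha=(g_j\alpha^j)_{j=0}^{n-1},\qquad G_\alpha=\begin{bmatrix}\operatorname{Re}g_\alpha\\\operatorname{Im}g_\alpha\end{bmatrix}.$$
The series $\sum_{j\in\mathbb Z}e^{ij\theta}/(\pi(j+1/2))$ is the Fourier series of a function of modulus one. Its Fejér mean
$$F_\alpha(z)=\sum_{|j|<n}g_j\alpha^jz^{-j}$$
therefore satisfies $|F_\alpha|\le1$.

Estimate $g_\alpha x_t$ by $-\sum_{j<0}g_j\alpha^jy_{t+j}$, and take real and imaginary parts. For the last process disturbance, the resulting two-row error has squared frequency response $(|F_\alpha(z)|^2+|F_\alpha(\bar z)|^2)/2\le1$. The other disturbances contribute $O(\sigma)$, uniformly in $\alpha$. Thus $\gamma^*(G_\alpha)\le1.1$ for all $\alpha$ if $\sigma$ is small enough.

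Now let $K$ be admissible, with entries $K_j\in zH^\infty$. The column of $E_K$ for the last process disturbance is $z^ne(z)$, where $e_j(z)=z^{-j}-K_j(z)$. Put $B_K=\sup_\alpha\gamma(G_\alpha,K)$.

For almost every $z$, the bound $|g_\alpha e(z)|\le\sqrt2\,B_K$ holds for all $\alpha$. It holds first on a countable dense set of $\alpha$, and then for all $\alpha$ by continuity. Take $\alpha=z$ and integrate. Since $\int z^jK_j=0$ for $j\ge0$,
$$\sqrt2\,B_K\ge\sum_{j=0}^{n-1}g_j\ge\frac1\pi\Big(2+\log\frac{2n+1}{3}-1\Big)>\frac{\log n}{\pi}.$$
Because $1.1\sqrt2\,\pi<5$, some $G_\alpha$ has the stated ratio. ∎

## Appendix C: Proof of Theorem 3

Put
$$C_c=\begin{bmatrix}Q^{1/2}\\-R_u^{1/2}K_c\end{bmatrix},\qquad D_c=\begin{bmatrix}0\\R_u^{1/2}H^{-1/2}\end{bmatrix},$$
and define $T_w=zC_c(I-zA_c)^{-1}$ and $T_a=D_c+T_wBH^{-1/2}$. Substituting (7) into the plant gives
$$T_Y=T_w\begin{bmatrix}W^{1/2}&0\end{bmatrix}+T_a\big(H^{1/2}K_cE+YU\big).$$
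The control Riccati equation shows that
$$\begin{bmatrix}X^{1/2}A_cX^{-1/2}&X^{1/2}BH^{-1/2}\\C_cX^{-1/2}&D_c\end{bmatrix}$$
has orthonormal columns. Complete it to an orthogonal matrix. Lemma A.1 gives a unitary $\mathcal A=[\,T_a\ \ T_\perp\,]$ such that each entry of $\mathcal A^*T_w$ has the form $zp(z)/\det(zI-A_c)$ with $\deg p<n$.

The entries of $\mathcal U^*$ have the form $p(z)/\det(zI-A_L)$ with $\deg p\le n$. Together with (A.1), this gives
$$\mathcal A^*T_Y\,\mathcal U^*=R_c+\begin{bmatrix}Y&0\\0&0\end{bmatrix},$$
where $R_c$ is independent of $Y$. Its entries have the form $zp(z)/\big(\det(zI-A_c)\det(zI-A_L)\big)$ with $\deg p<2n$.

Apply Lemma A.3 with $q=2n$ and margin $\delta_c$. The zero blocks are preserved, and the unitary factors change neither norm. Both inequalities follow from (A.2). ∎

## Appendix D: Proofs of Theorem 4 and Proposition 1

**Proof of Theorem 4.** Constants in $O(\cdot)$ depend only on $(A,C,W,V)$. Choose $\tau_0$ so that $\rho(\tilde A)\le1-\delta/2$ and
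$$\|(I-z\tilde A)^{-1}-(I-zA_L)^{-1}\|_\infty=O(\tau).$$
The plant and the bank are stable, so every $\Theta$ is admissible. Convexity holds because $E_\Theta$ is affine in $\Theta$.

For the analysis, define $\tilde R,\tilde K_0,\tilde N$ by replacing $A_L$ with $\tilde A$ in the formulas for $R,K_0,N$, leaving all other matrices unchanged. Each differs from the original by $O(\tau)$ in $\|\cdot\|_\infty$. Apply Lemma A.3 to $\tilde R-[\,Y\ \ 0\,]$, with $b$ built from $\tilde A$ and margin $\delta/2$. This gives $Y^\natural$ and $\eta=310k^{-1}\log(30n/\delta)$. Set
$$\tilde K=\tilde K_0+Y^\natural\tilde N .$$

The entries of $\tilde K_0/z$ and $\tilde N$ have denominator $\det(I-z\tilde A)$, with numerator degrees at most $n-1$ and $n$, respectively. The zeros of $b$ include the eigenvalues of $\tilde A$. Counting degrees shows that the entries of $\tilde K$ lie in $z\mathcal M_{b^{k+1}}$. Hence $\tilde K$ has the form (8).

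The coefficient of $z$ in the process-noise block of $E_K$ is $W^{1/2}$, so $\|G\|=O(\gamma(G,K))$. Lemma A.3 then gives
$$\big\|G\big(\tilde R-[\,Y^\natural\ \ 0\,]\big)\big\|_\infty\le(1+\eta)(1+O(\tau))\,\gamma(G,K).$$
In particular, $\|GY^\natural\|_\infty=O((1+\eta)\gamma(G,K))$. Since the map $d\mapsto y$ has finite gain, (A.1) also gives
$$\Big\|G\Big(E_{\tilde K}\,\mathcal U^*-\tilde R+[\,Y^\natural\ \ 0\,]\Big)\Big\|_\infty=O(\tau)\big(\|G\|+\|GY^\natural\|_\infty\big).$$
Combining these bounds proves the gain estimate.

Repeat the argument in $\|\cdot\|_2$, using the first inequality of (A.2) and $\|G\|_F=O(\|GE_K\|_2)$. This yields $\|GE_{\tilde K}\|_2\le(1+O(\tau))\|GE_K\|_2$ for every $G$, which is the covariance estimate. ∎

**Proof of Proposition 1.** We use the following result of [22]. Let a convex function be $\mathsf L$-Lipschitz on $\mathbb R^{\mathsf d}$, and minimize it over a Euclidean ball of radius $r$. With suitable stepsize and smoothing radius, the averaged projected two-point method has expected optimality gap $O(\mathsf Lr\sqrt{\mathsf d/T})$ after $T$ iterations.

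Take $\Theta$ from Theorem 4. The measurement-noise block of its error is $-\Theta\tilde\Xi_{k+1}V^{1/2}$, and the bank is orthonormal. Therefore
$$\lambda_{\min}(V)\|\Theta\|_F^2\le\operatorname{Tr}\Sigma_\Theta\le(1+c\tau)^2\operatorname{Tr}\Sigma_K .$$
So $\|\Theta\|_F\le r$ once $c\tau\le1$. The choice of $r$ also bounds $\operatorname{Tr}\Sigma_K$.

Theorem 4 gives $\mathcal L(\Theta)\le(1+O(\tau+1/k))\,\mathcal L(K)$. We may assume that $\mathcal L(K)\le\mathcal L(0)$, since otherwise the zero readout already serves as comparator. The stated choices of $\tau$ and $k$ then put a point with cost at most $\mathcal L(K)+\epsilon/2$ in the ball.

There are $\mathsf d=nm(k+1)D=O(k)$ parameters. By Lemma A.2,
$$\|\tilde\Xi_{k+1}(z)\|^2=(k+1)\psi'\le10n(k+1)/\delta ,$$
so $\mathcal L$ is $O(\sqrt k)$-Lipschitz in $\Theta$. The expected optimization error is $O(k/\sqrt T)$. With $k=O(1/\epsilon)$, it is at most $\epsilon/2$ for some $T=O(\epsilon^{-4})$. ∎
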